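# Conclusive Identification Via Unambiguous Measurements: Unbounded Quantum Advantage in Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

In conclusive identification, the receiver of a noisy classical channel may abstain but may never err. An input counts as identified if it is recognized with nonzero probability, however small. Chattopadhyay et al. showed that a noiseless quantum side channel identifies all inputs when its dimension is the orthogonal rank of the support graph. They found channels for which $\log d$ qubits replace $\Omega(d)$ bits.

We show that, for parties with no pre-shared correlations, the advantage is unbounded even against classical coding over arbitrarily many channel uses. The exact quantum dimension needed to identify uncorrupted inputs is a complex minrank. There are channels for which one qutrit suffices while the classical rate is arbitrarily large. With block coding, for every large $n$ there is an $n$-input channel that needs only $1+o(1)$ qubits per use, but at least $(\log n)^{1-o(1)}$ bits per use. If the zero-error capacity must also vanish, the two quantum costs become dimension four and $\log 3+o(1)$ qubits per use. These gains require that the receiver may abstain on an uncorrupted input. When this is forbidden, the orthogonal rank is optimal.

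## 1. Introduction

Chattopadhyay et al. [1] introduced conclusive identification to show that a channel with no zero-error capacity can still be useful. Alice sends an input through a noisy channel $N$ and supplements it through a small noiseless channel. Bob either names the input correctly or gives an inconclusive answer.

The relevant object is the support graph $\mathtt S_N$. A proper coloring gives a classical protocol with $\chi(\mathtt S_N)$ symbols. An orthogonal representation gives a quantum protocol of dimension $\xi(\mathtt S_N)$. The strongest separation in [1] uses Newman graphs, with $\xi\le d$ and $\chi\ge2^{\Omega(d)}$. For $n$ inputs, this is about $\log\log n$ qubits against $\Omega(\log n)$ bits.

Since $\chi\le2^{O(\xi)}$ for every graph [2], orthogonal representations give at most an exponential single-shot advantage. We ask whether *a fixed number of qubits can replace arbitrarily many bits, even when the cost is averaged over many uses of the channel.*

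### Main Contributions

✓ *Exact Quantum Assistance.* Bob only needs each signal state to lie outside the span of the neighboring ones. The least dimension for identification on uncorrupted outputs is therefore a minrank. The orthogonal rank is the exact answer when such outputs must be recognized with probability one (Theorem 2).

✓ *Unbounded Advantage With a Qutrit.* For every $K$, there is a channel for which one qutrit suffices in a single shot, while classical assistance costs at least $K$ bits per use at every block length. A single qubit cannot do this on uncorrupted outputs (Theorem 3 and Observation 1).

✓ *Nearly Extremal Rates.* Our main result, Theorem 5, gives for every large $n$ an $n$-input channel whose quantum and classical rates satisfy

$$R_q\le1+o(1),\qquad R_c\ge\frac{\log n}{2^{23\sqrt{\log\log n}}}.$$

For the rates defined below, every channel with a noisy input has $R_q\ge1$ and $R_c\le\log n$. The lower bound also applies to the orthogonal-rank protocol of [1] on this channel.

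Both separations concern identification with nonzero probability and without pre-shared correlations.

♣ *Organization.* Section 2 fixes the model. Section 3 proves a spectral criterion for classical lower bounds. Section 4 treats quantum assistance and constructs the channels. Section 5 discusses the scope of the results.

♣ *Related Works.* Rates of this kind go back to Witsenhausen [3]. Briët et al. [4] gave graphs with orthogonal rank $O(d)$ and Witsenhausen rate $\Omega(d)$, and Meng and Ramamoorthy [5] studied rates for orthogonal quantum encodings. Minrank is due to Haemers [6]. Its fractional version is due to Blasiak and was developed by Bukh and Cox [7]. Theorem 2 is the analogue of de Wolf's characterization of nondeterministic quantum communication [8].

The closest earlier separation is that of Chawin and Haviv [9], who observed that real minrank three is compatible with unbounded chromatic number. Their graphs have local chromatic number three, and hence fractional chromatic number at most three [10]. Their classical rate is thus at most $\log3$.

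Several ingredients come from elsewhere. Section 3 uses the Hoffman–Lovász method [11]. Davies [12] proved that certain quadric graphs over $\mathbb Q$ have infinite chromatic number, and Björklund and Fish have treated Kloosterman-type averages over countable fields by invariance arguments related to Section 4.2. Theorem 4 adapts a lexicographic-product argument for orthogonal representations [13]. Göös et al. [14] displaced point–line incidences by a highly divisible offset to prove communication lower bounds. We combine such an offset with the multiplication property of Reed–Solomon codes, familiar from secret sharing [15].

## 2. Overview

Logarithms are binary. Following [1], a channel $N:X\to X$ is *symmetric not-fully-corrupted* (SNFC) if $P(x|x)>0$ for all $x$, and $P(y|x)>0$ exactly when $P(x|y)>0$. Its support graph $\mathtt S_N$ joins distinct $x,y$ with $P(y|x)>0$.

The channel $N^{\otimes m}$ is again SNFC. Its support graph is the strong power $\mathtt S_N^{\boxtimes m}$, in which distinct words are adjacent if they are equal or adjacent in every position. The single-shot zero-error capacity $c_\circ(N)$ vanishes when every two inputs have a common output.

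**Definition 1 (Protocol).** A protocol assisted by $\mathrm{id}^q_d$ consists of states $\rho_x$ on $\mathbb C^d$ and, for each output $y$, a measurement $\{E^y_x\}_{x\in X}\cup\{E^y_?\}$ such that

$$P(y|x')\operatorname{Tr}(E^y_x\rho_{x'})=0\qquad(x'\ne x).$$

For assistance by $\mathrm{id}^c_d$, all these operators are diagonal. An input $x$ is

- *identified* if $P(y|x)\operatorname{Tr}(E_x^y\rho_x)>0$ for some $y$;
- *directly identified* if this holds for $y=x$;
- *identified with certainty* if $\operatorname{Tr}(E_x^x\rho_x)=1$.

The index $\mathrm{ci}_\circ$ is the largest number of identified inputs. This follows Definition 9 of [1] and the discussion after it, where false identification is forbidden and missed identification is unrestricted. The protocols constructed in [1] meet the third, strictest standard.

**Definition 2 (Assistance and Rates).** Let $\beta_c(N)$ be the least classical dimension that identifies all inputs. Let $\beta_q(N)$ be the least quantum dimension that *directly* identifies all inputs. Put

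$$R_c(N)=\lim_{m\to\infty}\frac{\log\beta_c(N^{\otimes m})}{m},\qquad R_q(N)=\lim_{m\to\infty}\frac{\log\beta_q(N^{\otimes m})}{m}.$$

The limits exist by submultiplicativity. We hold the quantum protocol to the stricter standard, so our separations are valid under either of the first two.

**Definition 3 (Independent Representation).** A $(d,r)$-representation of a graph assigns to each vertex an $r$-dimensional subspace $V_x\subseteq\mathbb C^d$ such that

$$V_x\cap\sum_{y\sim x}V_y=\{0\}.$$

Write $\operatorname{mr}$ for the least $d$ with $r=1$, and $\operatorname{mr}_f$ for the infimum of $d/r$. These are the complex minrank and fractional Haemers bound of the complementary graph.

## 3. Results with Classical Assistance

**Remark 1.** The chromatic number is the classical cost of direct identification, but it need not bound $\beta_c$ from below. Take two copies of $\mathtt K_t$ joined by a perfect matching, and let Alice say which copy contains her input. An output in the other copy then determines the input. Thus $\beta_c\le2$, although $\chi=t$. We will block such protocols by duplicating vertices.

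Let $\Gamma$ be a countable group and $S=S^{-1}$ a finite subset that omits the identity. The Cayley graph $\mathtt{Cay}(\Gamma,S)$ joins $g$ to $gs$. For a probability distribution $\nu$ on $S$ with $\nu(s)=\nu(s^{-1})$, define the self-adjoint *walk operator* on $\ell^2(\Gamma)$ by

$$(Wf)(g)=\sum_{s\in S}\nu(s)f(gs).$$

**Theorem 1.** *Let $K\ge2$ be an integer. Suppose that $W\succeq-2^{-8K}I$, and that for some $T$ the ball of radius $T$ in $\mathtt{Cay}(\Gamma,S)$ has $n_0<2^T$ elements. Then for every $n>2^{4K}n_0$ there are SNFC channels $N,N'$ with $n$ inputs such that:*

1. *$\mathrm{ci}_\circ(N)=\mathrm{ci}_\circ(N')=c_\circ(N')=0$.*
2. *A $(d,r)$-representation of $\mathtt{Cay}(\Gamma,S)$ gives a $(d,r)$-representation of $\mathtt S_N$ and a $(d+r,r)$-representation of $\mathtt S_{N'}$.*
3. *For every $m\ge1$, both $\beta_c(N^{\otimes m})$ and $\xi(\mathtt S_N^{\boxtimes m})$ are at least $2^{Km}$. The same holds for $N'$.*

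*Proof.* Put $\delta=2^{-8K}$ and $t=2^{4K}$.

**A finite subgraph.** Since $n_0<2^T$, two consecutive balls satisfy $|B_{j+1}|\le2|B_j|$ for some $j<T$. The entries of $W$ restricted to $B_{j+1}$ sum to at least $|B_j|\ge|B_{j+1}|/2$.

Repeatedly delete a vertex whose current row sum is below $1/4$. Each deletion removes total weight less than $1/2$, so the process stops at a nonempty set $V$. Let $\mathtt H$ be the graph induced on $V$, and put $Q=W|_V+\delta I$. This matrix is positive semidefinite and entrywise nonnegative. Its diagonal entries are $\delta$, its row sums lie in $[1/4,2]$, and its off-diagonal entries vanish on non-edges.

**The channels.** Replace each vertex of $\mathtt H$ by at least $t$ mutually non-adjacent twins, joining twins of adjacent vertices. For $\mathtt S_N$, use $n$ twins in total. For $\mathtt S_{N'}$, use $n-1$ twins and add a hub adjacent to all of them. Let each input produce a uniformly random output in its closed neighborhood.

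No vertex is isolated, so every output has at least two possible inputs. All inputs of $N'$ can produce the hub. This proves (1). For (2), give each twin the subspace of its original vertex, and give the hub a new direct summand $\mathbb C^r$.

**Independent sets.** If $U$ is independent in $\mathtt H^{\boxtimes m}$, the Cauchy–Schwarz inequality for $Q^{\otimes m}$ gives

$$(4^{-m}|U|)^2\le(\mathbf1_U^{\mathsf T}Q^{\otimes m}\mathbf1)^2\le\delta^m|U|\cdot(2|V|)^m.$$

Therefore

$$|U|/|V|^m\le(32\delta)^m\le t^{-m}.\tag{1}$$

**Classical protocols.** In either channel, select $t$ twins of each vertex, forming a set $Y=V\times\{1,\dots,t\}$. Consider a protocol with $\beta$ symbols that identifies all words. For each $\mathbf x\in Y^m$, fix an output $\mathbf y$ and a symbol $b$ on which it is identified. No other word can produce $(\mathbf y,b)$.

Classify the words by $b$ and by $D=\{j:y_j\ne x_j\}$. There are at most $\beta2^m$ classes, and we bound the density of each in two ways.

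Changing twin labels in the positions of $D$ leaves $\mathbf y$ reachable. The class therefore has density at most $t^{-|D|}$ in $Y^m$.

Next, fix the letters in $D$ and the twin labels outside $D$. Since $\mathbf y$ agrees with $\mathbf x$ outside $D$, the corresponding members of the class form an independent set in $\mathtt H^{\boxtimes(m-|D|)}$. By Eq. (1), the class has density at most $t^{-(m-|D|)}$.

Every class thus has density at most $t^{-m/2}$. Hence $\beta\ge2^{(2K-1)m}\ge2^{Km}$.

**Orthogonal representations.** Let $P_{\mathbf x}$ be the rank-one projectors of an orthogonal representation of $\mathtt H^{\boxtimes m}$ in $\mathbb C^d$. Positivity of $Q^{\otimes m}$ gives

$$0\le\sum_{\mathbf x,\mathbf y}Q^{\otimes m}_{\mathbf x\mathbf y}\operatorname{Tr}\big[(P_{\mathbf x}-I/d)(P_{\mathbf y}-I/d)\big]\le|V|^m\Big(\delta^m-\frac{4^{-m}}d\Big).$$

So $d\ge(4\delta)^{-m}\ge2^{Km}$. Both support graphs contain $\mathtt H$, which completes (3). ∎

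## 4. Quantum Assistance Beyond Orthogonal Rank

### 4.1. The Exact Dimension

**Theorem 2.** *For every SNFC channel, $\beta_q(N)=\operatorname{mr}(\mathtt S_N)$. The least quantum dimension that identifies all inputs with certainty is $\xi(\mathtt S_N)$.*

*Proof.* **Sufficiency.** Let unit vectors $\psi_x$ span the lines of a $(d,1)$-representation. For each $y$, choose a unit vector $\phi_y$ orthogonal to all $\psi_x$ with $x\sim y$, but not to $\psi_y$. Alice sends $\psi_x$. On output $y$, Bob tests the projector onto $\phi_y$, announces $y$ if the test succeeds, and otherwise abstains. This identifies every input directly. For an orthogonal representation, the choice $\phi_y=\psi_y$ gives certainty, as in [1].

**Necessity.** Given a protocol that identifies every input directly, choose $\psi_x$ in the support of $\rho_x$ with $E_x^x\psi_x\ne0$. The absence of errors gives $E_x^x\psi_y=0$ for all $y\sim x$. Thus $\psi_x$ lies outside the span of its neighbors. Under certainty we also have $E_x^x\psi_x=\psi_x$, and so $\langle\psi_x,\psi_y\rangle=0$. ∎

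**Observation 1.** If $\beta_q(N)\le2$, all neighbors of a vertex share one ray, which differs from its own. Rays then alternate along walks, so $\mathtt S_N$ is bipartite and one bit suffices.

**Observation 2.** If $\mathtt S_N$ has an edge, then $\mathtt S_N^{\boxtimes m}$ has a clique of size $2^m$. Its vectors must be linearly independent, so $R_q(N)\ge1$.

### 4.2. Unbounded Advantage With a Qutrit

By Observation 1, the first dimension in which an advantage can occur is three. The advantage is already unbounded there.

**Theorem 3.** *For every integer $K\ge2$ there is an SNFC channel $N$ with $\mathrm{ci}_\circ(N)=0$ such that*

$$\beta_q(N)=3,\qquad\beta_c(N^{\otimes m})\ge2^{Km}\quad\text{for all }m\ge1.$$

*One can also require $c_\circ(N)=0$ if $\beta_q(N)=3$ is replaced by $\beta_q(N)\le4$.*

*Proof.* Let $\Gamma=\mathbb Q^3$ be the Heisenberg group, with product

$$(a,b,z)(a',b',z')=(a+a',\,b+b',\,z+z'+ba').$$

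For $u\in\mathbb Q\setminus\{0\}$ put $s_u=(u,2/u,1)$, so that $s_u^{-1}=s_{-u}$. Assign to $g=(a,b,z)$ the vector $\psi_g=(1,a,z)$. The linear functional with coefficients $(1+z-ab,\ b,\ -1)$ equals $1$ on $\psi_g$ and vanishes on every $\psi_{gs_u}$. This is a $(3,1)$-representation.

Balls generated by finitely many $s_u$ grow polynomially, as one sees by clearing denominators. By Theorems 1 and 2 and Observation 1, it remains to prove the following: for every $\delta>0$, some finitely supported symmetric distribution on the $s_u$ has $W\succeq-\delta I$. Suppose this fails for some $\delta$.

**An invariant vector.** Let $\mathcal P$ be the set of positive-definite functions on $\Gamma$ with value $1$ at the identity. It is convex and compact under pointwise convergence. Each $\varphi\in\mathcal P$ has $\operatorname{Re}\varphi(s)=\operatorname{Re}\varphi(s^{-1})$. By our assumption, every finitely supported distribution on the $s_u$ therefore gives mean real part below $-\delta$ to some $\varphi\in\mathcal P$.

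The minimax theorem, applied to finite sets of the $s_u$, and compactness show that

$$\mathcal P_\delta=\{\varphi\in\mathcal P:\operatorname{Re}\varphi(s_u)\le-\delta\text{ for all }u\}$$

is nonempty. The commuting automorphisms $\tau_t(a,b,z)=(ta,b/t,z)$, for rational $t\ne0$, permute the $s_u$. The Markov–Kakutani theorem gives a $\varphi\in\mathcal P_\delta$ invariant under all of them.

The GNS construction yields a unitary representation $\pi$ and a cyclic vector $v$ with $\varphi(g)=\langle v,\pi(g)v\rangle$. Invariance gives unitaries $U_t$ with $U_tv=v$ and $U_t\pi(g)U_t^*=\pi(\tau_tg)$. Call a vector *fixed* if all $U_t$ fix it.

Subtract from $v$ its projection onto the $\Gamma$-invariant vectors, and redefine $\varphi$ accordingly. This lowers $\varphi$ by a nonnegative constant. Now $v$ is fixed, has norm at most one, and is orthogonal to the $\Gamma$-invariant vectors. We still have $\operatorname{Re}\varphi(s_u)\le-\delta$.

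**Three projections.** Write $\mathsf X(a)=\pi(a,0,0)$, $\mathsf Y(b)=\pi(0,b,0)$ and $\mathsf Z(z)=\pi(0,0,z)$. Let $P_{\mathsf X},P_{\mathsf Y},P_{\mathsf Z}$ project onto their invariant vectors. These projections commute with all $U_t$ and all $\mathsf Z(z)$.

By the mean ergodic theorem, $P_{\mathsf X}w$ is a limit of convex combinations of the $\mathsf X(a)w$. Translating the parameters lets us avoid $a=0$. Hence

$$\langle w',\mathsf X(a)w\rangle=\langle w',P_{\mathsf X}w\rangle\qquad(a\ne0)\tag{2}$$

whenever the left side is independent of $a\ne0$. In particular, this holds if $w,w'$ are fixed. The same statements hold for $\mathsf Y$.

We claim that $P_{\mathsf Y}P_{\mathsf X}v=0$. Put $w=(I-P_{\mathsf Z})P_{\mathsf X}v$. This vector is $\mathsf X$-invariant, and $\mathsf X(-a)\mathsf Y(b)\mathsf X(a)=\mathsf Y(b)\mathsf Z(ab)$. For $b\ne0$, averaging over $a$ gives

$$\langle w,\mathsf Y(b)w\rangle=\langle w,\mathsf Y(b)P_{\mathsf Z}w\rangle=0.$$

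By Eq. (2) for $\mathsf Y$, we get $P_{\mathsf Y}w=0$. On the range of $P_{\mathsf Z}$, the groups $\mathsf X$ and $\mathsf Y$ commute. So $P_{\mathsf Y}P_{\mathsf X}v=P_{\mathsf Y}P_{\mathsf Z}P_{\mathsf X}v$ is $\Gamma$-invariant. It is also orthogonal to all $\Gamma$-invariant vectors, which proves the claim.

**Decay.** The claim and Eq. (2) give $\langle P_{\mathsf X}v,\mathsf Y(1)\mathsf Z(z)v\rangle=0$. With $v_1=v-P_{\mathsf X}v$, it follows that

$$\varphi(a,1,z)=\langle\mathsf X(-a)\mathsf Z(-z)v_1,\ \mathsf Y(1)v\rangle.$$

For any choice of numbers $z_a$, Eq. (2) shows that the vectors $\mathsf X(-a)\mathsf Z(-z_a)v_1$ are pairwise orthogonal. Bessel's inequality gives

$$\sum_{a\in\mathbb Q}\sup_z|\varphi(a,1,z)|^2\le1.\tag{3}$$

For $i\ne j$, a suitable $\tau_t$ maps $s_{2^i}^{-1}s_{2^j}$ to an element $(a,1,z)$ with $a=2(2-2^{i-j}-2^{j-i})$. Different values of $|i-j|$ give different $a$. By Eq. (3) and Cauchy–Schwarz,

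$$\delta^2M^2\le\Big\|\sum_{j=1}^M\pi(s_{2^j})v\Big\|^2\le M+2M^{3/2}.$$

This is false for large $M$. ∎

### 4.3. Quantum Assistance Over Many Uses

Theorem 3 does not control the size of the input alphabet, and its quantum cost exceeds the bound of Observation 2.

**Question 1.** *How large can $R_c$ be for an $n$-input channel with $R_q$ close to one?*

To answer this, we let the quantum protocol use block coding too.

**Theorem 4.** *If the support graph of an SNFC channel $N$ has a $(d,r)$-representation, then*

$$\beta_q(N^{\otimes m})\le(1+md)(d/r)^m.$$

*Consequently $R_q(N)\le\log\operatorname{mr}_f(\mathtt S_N)$.*

*Proof.* Choose maps $\Phi_x:\mathbb C^r\to\mathbb C^d$ and $\Psi_x:\mathbb C^d\to\mathbb C^r$ with $\Psi_x\Phi_x=I$ and $\Psi_y\Phi_x=0$ for $x\sim y$.

Suppose words of length $m$ have vectors $\psi_{\mathbf x}$ and functionals $f_{\mathbf y}$ in dimension $D_m$, where $f_{\mathbf y}(\psi_{\mathbf x})$ is $1$ for equal words and $0$ for adjacent words. We may start with $D_0=1$. Embed this space in $\mathbb C^r\otimes\mathbb C^{\lceil D_m/r\rceil}$ and set

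$$\psi_{\mathbf xx}=(\Phi_x\otimes I)\psi_{\mathbf x},\qquad f_{\mathbf yy}=f_{\mathbf y}\circ(\Psi_y\otimes I).$$

The new pairing vanishes if $x\sim y$, and equals the old pairing if $x=y$. The property therefore passes to length $m+1$, with

$$D_{m+1}=d\lceil D_m/r\rceil\le(d/r)D_m+d.$$

Iterate this inequality and apply Theorem 2. ∎

The next lemma produces representations with $d/r$ close to two. It applies when every edge changes a matrix by $\pm I$, up to a structured term of low rank.

**Lemma 1.** *Suppose each vertex $x$ of a graph carries matrices $Z_x,A_x,B_x$ of sizes $r\times r$, $k\times r$ and $r\times k$. Suppose that every ordered pair of adjacent vertices satisfies, for one choice of sign,*

$$Z_y=Z_x+B_x(A_y-A_x)\pm I.\tag{4}$$

*Let $L\ge1$ be an integer with $r>2(L+1)k$. Then the graph has a $(d',r')$-representation with*

$$d'=(2L+1)r+2Lk,\qquad r'=L\big(r-2(L+1)k\big).$$

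*Proof.* Write the vectors of $\mathbb C^{d'}$ as $(v_0,\dots,v_{2L};f_0,\dots,f_{2L-1})$, with $v_j\in\mathbb C^r$ and $f_j\in\mathbb C^k$. For an integer $t$, define two subspaces by the following equations for $0\le j<2L$:

$$\begin{aligned}
F_x(t):&\quad v_{j+1}=(Z_x+tI)v_j,\qquad f_j=A_xv_j,\\
\widehat F_x(t):&\quad v_{j+1}=(Z_x-B_xA_x+tI)v_j+B_xf_j.
\end{aligned}$$

They have dimensions $r$ and $r+2Lk$, and $F_x(t)\subseteq\widehat F_x(t)$. For $y\sim x$, Eq. (4) gives $F_y(t)\subseteq\widehat F_x(t\pm1)$ with the corresponding sign. Put

$$V'_x=\sum_{t=1,3,\dots,2L-1}F_x(t),\qquad M_x=\sum_{t=0,2,\dots,2L}\widehat F_x(t).$$

Then $V'_y\subseteq M_x$ for every neighbor $y$ of $x$.

The sum of $F_x(0),\dots,F_x(2L)$ is direct. Indeed, suppose $\sum_t(Z_x+tI)^jv^{(t)}=0$ for $0\le j\le2L$. Expanding $t^jI=((Z_x+tI)-Z_x)^j$ gives $\sum_tt^jv^{(t)}=0$ for the same $j$. The Vandermonde matrix is invertible, so every $v^{(t)}$ vanishes.

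It follows that

$$\dim(V'_x+M_x)-\dim M_x\ge(2L+1)r-(L+1)(r+2Lk)=r'.$$

Choose $V_x\subseteq V'_x$ of dimension $r'$ with $V_x\cap M_x=\{0\}$. These subspaces form the required representation. ∎

### 4.4. Scaling the Advantage in Rate

We now seek a small graph that satisfies Eq. (4) and the spectral hypothesis of Theorem 1. We need an integer form of erasure correction for products of Reed–Solomon codes.

**Lemma 2.** *Let $\ell\ge1$, $h\ge0$ and $\Lambda=(4\ell)!$. Let $\mathcal E$ be a set of fewer than $(2\ell)^h$ points of the grid $\{1,\dots,4\ell\}^h$. For each grid point $j$ there are integers $\lambda_i$, indexed by the grid points outside $\mathcal E$, such that $\sum_i|\lambda_i|\le\Lambda^{2h}$ and*

$$\Lambda^hf(j)=\sum_{i\notin\mathcal E}\lambda_if(i)$$

*for every polynomial $f$ of degree less than $2\ell$ in each variable.*

*Proof.* First consider one-variable Lagrange interpolation from any $2\ell$ nodes in $\{1,\dots,4\ell\}$ to a point of that set. The coefficient of node $i$ has denominator dividing $(i-1)!(4\ell-i)!$, which divides $\Lambda$. Its numerator has absolute value at most $(4\ell-1)!$. After multiplication by $\Lambda$, the coefficients are integers whose absolute values sum to at most $\Lambda^2$.

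Now induct on $h$, the case $h=0$ being trivial. Slice the grid by its last coordinate. Fewer than $2\ell$ slices contain $(2\ell)^{h-1}$ or more points of $\mathcal E$. Interpolate in the last coordinate from $2\ell$ other slices, and apply the induction hypothesis within each. ∎

**The construction.** Fix an integer $h\ge10$ and set

$$\ell=2^h,\quad k=(4\ell)^h=\ell^{h+2},\quad q=\ell^4,\quad r=\ell^hq=\ell^2k,\quad J=\ell^2,\quad K=\ell^{h-6}.$$

Since $\Lambda\le(4\ell)^{4\ell}$, we have

$$\log(4kq\Lambda^{2h})\le h^2+6h+2+8h(h+2)\ell\le J.\tag{5}$$

Let $i$ range over the $k$ points of the grid. Let $u_i\in\mathbb Z^{\ell^h}$ list the values at $i$ of all monomials of degree less than $\ell$ in each variable. Put

$$w_i=u_iu_i^{\mathsf T},\qquad C=\Lambda^h\sum_iw_i\otimes I_q.$$

No nonzero polynomial of these degrees vanishes on the grid. Hence the $u_i$ span, and the $r\times r$ matrix $C$ is positive definite. Each entry of $w_i$ is a polynomial in $i$ to which Lemma 2 applies.

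For $a=(a_i)\in(\mathbb Z^q)^k$, let $A(a)$ be the $k\times r$ matrix with rows $(u_i\otimes a_i)^{\mathsf T}$. Define

$$[b,a]=A(b)^{\mathsf T}A(a)=\sum_iw_i\otimes b_ia_i^{\mathsf T}.$$

Let $\mathcal Z$ be the additive group of matrices $\sum_iw_i\otimes z_i$ with $z_i\in\mathbb Z^{q\times q}$. Let $\Gamma$ consist of the triples $(a,b,z)$ with $a,b\in(\mathbb Z^q)^k$ and $z\in\mathcal Z$, under the product

$$(a,b,z)(a',b',z')=(a+a',\,b+b',\,z+z'+[b,a']).$$

With $e_1,\dots,e_q$ the standard basis, put

$$\Sigma=\{(\pm2^je_p,0):0\le j<J,\ 1\le p\le q\}\cup\{(0,\pm e_p):1\le p\le q\}.$$

Thus $|\Sigma|=2q(J+1)\le4\ell^6$. Choose the pairs $(a'_i,b'_i)$ independently, each being zero with probability $1/2$ and otherwise uniform in $\Sigma$. Let $\nu$ be the distribution of $(a',b',\pm C)$ with an independent uniform sign, and let $S$ be its support.

At each position $i$, one of $a'_i,b'_i$ vanishes, so $[b',a']=0$. The inverse of $(a',b',\pm C)$ is therefore $(-a',-b',\mp C)$. Hence $\nu$ is symmetric, and $S$ omits the identity.

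**Lemma 3.** *The walk operator of $\nu$ satisfies $W\succeq-2^{-8K}I$.*

*Proof.* Take the Fourier transform in the central variable $z$. The right regular representation decomposes into unitary representations $\pi_\theta$, indexed by homomorphisms $\theta:\mathcal Z\to\mathbb R/\mathbb Z$. In $\pi_\theta$, the element $(0,0,z)$ acts as $e^{2\pi\mathrm i\theta(z)}$. It suffices to prove the bound for each $\theta$.

For $\sigma\in\Sigma$, let $\sigma^{(i)}\in\Gamma$ have $\sigma$ at position $i$ and all other coordinates zero. Define

$$W_i=\frac12I+\frac1{2|\Sigma|}\sum_{\sigma\in\Sigma}\pi_\theta(\sigma^{(i)}).$$

These operators commute and satisfy $0\preceq W_i\preceq I$. The walk operator acts as

$$W_\theta=\cos(2\pi\theta(C))\prod_iW_i.\tag{6}$$

Write $\|\cdot\|_{\mathbb T}$ for the distance to the nearest integer. Let $\mathcal E$ be the set of positions $i$ such that $\|\theta(w_i\otimes e_pe_p^{\mathsf T})\|_{\mathbb T}>2^{-J}$ for some $p$.

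**Case 1: $|\mathcal E|<(2\ell)^h$.** Apply Lemma 2 to every summand of $C$. This writes $C$ as an integer combination of the matrices $w_i\otimes e_pe_p^{\mathsf T}$ with $i\notin\mathcal E$. The absolute values of the coefficients sum to at most $kq\Lambda^{2h}$. By Eq. (5), $\|\theta(C)\|_{\mathbb T}\le1/4$. The cosine in Eq. (6) is nonnegative, so $W_\theta\succeq0$.

**Case 2: $|\mathcal E|\ge(2\ell)^h=\ell^{h+1}$.** Fix $i\in\mathcal E$ and a corresponding $p$. Repeated doubling gives $0\le j<J$ with

$$\|2^j\theta(w_i\otimes e_pe_p^{\mathsf T})\|_{\mathbb T}>1/4.$$

The unitaries $\mathsf X=\pi_\theta((2^je_p,0)^{(i)})$ and $\mathsf Y=\pi_\theta((0,e_p)^{(i)})$ then satisfy $\mathsf{YX}=\omega\mathsf{XY}$ with $|\omega-1|\ge\sqrt2$. For every unit vector $v$,

$$\sqrt2\le\|\mathsf{YX}v-\mathsf{XY}v\|\le2\|\mathsf Xv-v\|+2\|\mathsf Yv-v\|.$$

Hence $\|\mathsf Xv-v\|^2+\|\mathsf Yv-v\|^2\ge1/4$. Both unitaries and their inverses occur in $W_i$, so

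$$\langle v,(I-W_i)v\rangle=\frac1{4|\Sigma|}\sum_\sigma\|\pi_\theta(\sigma^{(i)})v-v\|^2\ge\frac1{8|\Sigma|}\ge\frac1{32\ell^6}.$$

Multiplying over $i\in\mathcal E$ and using $\ell\ge1024$, we obtain

$$\|W_\theta\|\le\exp(-\ell^{h-5}/32)\le2^{-8K}.\qquad∎$$

We can now answer Question 1.

**Theorem 5.** *For every sufficiently large $n$ there is an SNFC channel $N$ with $n$ inputs and $\mathrm{ci}_\circ(N)=0$ such that, for all $m\ge1$,*

$$\beta_q(N^{\otimes m})\le(1+m\log n)(2+\varepsilon_n)^m,\qquad\min\big\{\beta_c(N^{\otimes m}),\ \xi(\mathtt S_N^{\boxtimes m})\big\}\ge2^{m\kappa_n},$$

*where*

$$\varepsilon_n=O\big(2^{-\sqrt{\log\log n}}\big),\qquad\kappa_n=\frac{\log n}{2^{23\sqrt{\log\log n}}}.$$

*In particular, $R_q(N)=1+o(1)$ and $R_c(N)=(\log n)^{1-o(1)}$. One can also require $c_\circ(N)=0$ if $2+\varepsilon_n$ is replaced by $3+\varepsilon_n$. In that case $R_q(N)\le\log3+o(1)$.*

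*Proof.* Let $h$ be the largest integer with $2^{h(h+13)}\le\log n$. For large $n$ we have $h\ge10$, and we use the construction above. Note that $\ell^{h+13}\le\log n$.

**Size.** Put $T=2^J$ and consider a product $(a,b,z)$ of at most $T$ elements of $S$. The entries of $a$ and $b$ have absolute values at most $T2^J$ and $T$, respectively. Also $z=\sum_iw_i\otimes z_i$, where each step adds $b_i(a'_i)^{\mathsf T}\pm\Lambda^hI_q$ to $z_i$. The entries of $z_i$ therefore have absolute value at most $T(T2^J+\Lambda^h)\le2^{3J+1}$.

The product is described by at most $3kq^2$ integers, each with at most $2^{4J}$ possible values. So the ball of radius $T$ has size

$$n_0\le2^{12Jkq^2}=2^{12\ell^{h+12}}<2^T.$$

Moreover, $2^{4K}n_0<2^{\ell^{h+13}}\le n$.

**Lower bounds.** Lemma 3 and Theorem 1 now give both channels, with lower bounds $2^{Km}$. By the maximality of $h$,

$$\frac{\log n}{K}<2^{(h+1)(h+14)-h(h-6)}=2^{21h+14}\le2^{23h}.$$

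Since $h\le\sqrt{\log\log n}$, we have $K\ge\kappa_n$.

**Quantum protocol.** For $g=(a,b,z)$, set

$$Z_g=C^{-1}z,\qquad A_g=A(a),\qquad B_g=C^{-1}A(b)^{\mathsf T}.$$

The group law shows that $g$ and $g(a',b',\pm C)$ satisfy Eq. (4). Apply Lemma 1 with $L=\ell$ and $r=\ell^2k$. It gives a $(d',r')$-representation of $\mathtt{Cay}(\Gamma,S)$ with

$$\frac{d'}{r'}=\frac{2\ell^2+\ell+2}{\ell^2-2\ell-2}\le2+\frac7\ell,\qquad d'+r'\le4\ell^{h+5}\le\log n.$$

Theorem 1(2) and Theorem 4 yield both upper bounds with $\varepsilon_n=7/\ell$. Finally, $\log\log n<(h+1)(h+14)<(h+8)^2$, so $\varepsilon_n=O(2^{-\sqrt{\log\log n}})$. The statements about rates follow from these bounds, Observation 2 and $R_c\le\log n$. ∎

## 5. Discussion

*Summary of Results.* The table compares the assistance needed per channel use.

| Construction | Quantum cost | Classical cost | Quantum cost when $c_\circ=0$ |
|---|---|---|---|
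| Newman channels [1], single shot | $\log\log n+O(1)$ qubits | $\Omega(\log n)$ bits | unchanged |
| Theorem 3, every block length | one qutrit | arbitrarily large | two qubits |
| Theorem 5, long blocks | $1+o(1)$ qubits | $(\log n)^{1-o(1)}$ bits | at most $\log3+o(1)$ qubits |

No function of the quantum rate bounds the classical rate. The matrix $Q$ in Theorem 1 also gives a lower bound for the Lovász number. The complements of the graphs in Theorem 5 thus have complex fractional Haemers bound $2+o(1)$ and Lovász number $2^{(\log n)^{1-o(1)}}$.

*Role of the Inconclusive Outcome.* Our protocols never err, but their probability of a conclusive answer can be very small. The index $\mathrm{ci}_\circ$ does not measure this probability. If every uncorrupted input must be recognized with certainty, Theorem 2 shows that the protocol of [1] is optimal, and we do not improve its exponential separation under that requirement.

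*Open Problems.*

1. **Linear classical rate.** Can a bounded quantum rate coexist with $R_c=\Omega(\log n)$? Theorem 5 falls short of this by a factor $2^{O(\sqrt{\log\log n})}$.
2. **Certainty over many uses.** Is $R_c$ bounded by a function of $\lim_m\frac1m\log\xi(\mathtt S_N^{\boxtimes m})$? The criterion of Section 3 cannot separate these quantities, since it bounds both.

## References

[1] A. Chattopadhyay, Ambuj, R. Das, S. Patra, C. Roychowdhury, M. Banik and A. Mukherjee, *Conclusive identification via noisy classical channel: superactivation and quantum advantage*, arXiv:2604.00089.

[2] P. J. Cameron, A. Montanaro, M. W. Newman, S. Severini and A. Winter, *On the quantum chromatic number of a graph*, arXiv:quant-ph/0608016.

[3] H. S. Witsenhausen, *The zero-error side information problem and chromatic numbers*, IEEE Trans. Inf. Theory 22 (1976).

[4] J. Briët, H. Buhrman, M. Laurent, T. Piovesan and G. Scarpa, *Entanglement-assisted zero-error source-channel coding*, IEEE Trans. Inf. Theory 61 (2015).

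[5] R. Meng and A. Ramamoorthy, *Quantum advantage in zero-error function computation with side information*, arXiv:2402.01549.

[6] W. Haemers, *On some problems of Lovász concerning the Shannon capacity of a graph*, IEEE Trans. Inf. Theory 25 (1979).

[7] B. Bukh and C. Cox, *On a fractional version of Haemers' bound*, IEEE Trans. Inf. Theory 65 (2019).

[8] R. de Wolf, *Nondeterministic quantum query and quantum communication complexities*, arXiv:cs/0001014.

[9] D. Chawin and I. Haviv, *Improved NP-hardness of approximation for orthogonality dimension and minrank*, arXiv:2301.00732.

[10] J. Körner, C. Pilotto and G. Simonyi, *Local chromatic number and Sperner capacity*, J. Combin. Theory Ser. B 95 (2005).

[11] L. Lovász, *On the Shannon capacity of a graph*, IEEE Trans. Inf. Theory 25 (1979).

[12] J. Davies, *Chromatic number of spacetime is infinite*, preprint (2023).

[13] I. Haviv, *Approximating the orthogonality dimension of graphs and hypergraphs*, Proc. MFCS (2019).

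[14] M. Göös, N. Harms, F. K. Richter and A. Sofronova, *No constant-cost protocol for point–line incidence*, arXiv:2604.03805.

[15] M. Franklin and M. Yung, *Communication complexity of secure computation*, Proc. STOC (1992).
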